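# MINIMAX RATES FOR LOW-RANK TENSOR REGRESSION WITH GAUSSIAN COVARIATES AND GENERAL NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Risk bounds for robust tensor regression usually describe the noise by a moment or a density bound, and can be far from the best accuracy available under a given noise law. We determine that accuracy for Gaussian covariates with well-conditioned covariance and independent noise. The noise density is arbitrary, provided the sample size $N$ and the information in one response are at most $e^{cd}$, where $d$ is the number of parameters. For tensors of given Tucker rank and norm at most $R$, the minimax error is the dyadic scale $s\le R$ that globally minimizes $N h(\epsilon+sZ)+d\log(R/s)$. Here $h$ is differential entropy, $\epsilon$ is the noise and $Z$ is standard normal. The result holds up to constant factors in the error and in $N$ that do not depend on the noise, and it extends to approximately low-rank classes. The rate is attained by a computationally inefficient estimator that compresses the residuals. This estimator need not know the noise law if the density has boundedly many peaks, a crude bound on its range is known, and $N\le d^3$ up to logarithmic factors.

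**Key words:** *tensor regression, low-rank, heavy-tailed noise, minimax risk, entropy, adaptive estimation*

**Mathematics Subject Classification:** *62C20, 62J05, 62B10, 15A69*

## 1 Introduction

Tensor regression estimates a coefficient tensor $\mathcal B^*$ from responses $y_i=\langle\mathcal B^*,\mathcal X_i\rangle+\epsilon_i$. Under Gaussian noise of variance $\sigma^2$, a low-rank tensor with $d$ parameters has minimax error of order $\sigma\sqrt{d/N}$ [11]. For heavy-tailed noise, Wei, Luo and Chen [20] combined the Huber loss with a tensor nuclear norm and, following [9], bounded the risk under a moment condition. Shen et al. [18] reached the order $\sqrt{d/N}$ under bounds on the noise density. Li and Neykov [14] studied worst-case rates under tail assumptions through local entropy.

These results do not say how well $\mathcal B^*$ can be estimated under one given noise law. The difference can be large. The experiments of [20] use Weibull noise of shape $0.2$, for which the minimax error turns out to be of order $(d/N)^5$.

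Rates for a given law are known in several special settings. Densities with power singularities are treated in [2, 12, 19], and the entropy method of [22] is sharp when the Kullback–Leibler and Hellinger divergences are comparable. For one location parameter, Gupta et al. [10] obtained bounds through the Fisher information of the smoothed noise. Compton and Valiant [8] showed that the Hellinger two-point rate is nearly attainable for known unimodal laws, but not for all laws and not adaptively over unimodal laws. Compton and Schramm [7] studied unstructured regression with heteroskedastic or unknown noise. Closest in form to our answer is the formula of Barbier et al. [3]. It gives the asymptotic Bayes error through a global optimizer of an entropy potential, for an i.i.d. prior, a fixed channel and a fixed ratio $N/d$.

To our knowledge, no minimax characterization that is uniform in the noise law has been given, even for ordinary linear regression. We give one for Gaussian covariates with well-conditioned covariance and independent noise. The only requirement on the noise, Condition 3.2, excludes samples that are exponentially large or exponentially informative. Under these assumptions, the contributions are as follows.

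(1) The minimax error over exactly or approximately low-rank classes is the minimizer of a one-dimensional potential, up to constant factors in the error and the sample size (Theorem 3.7). No moment, symmetry, smoothness or shape is assumed.

(2) A single estimator attains this rate for all densities with boundedly many peaks and a known range bound, when $N\le d^3$ up to logarithmic factors (Theorem 4.1).

(3) Explicit bounds follow for the noise families used in [20]. An example shows that the Hellinger distance between small shifts of the noise does not determine the rate.

Our estimator is not computationally efficient, and there is evidence that no efficient method can be minimax for tensors even under Gaussian noise [15]. Unlike [20], we do not allow non-Gaussian covariates or noise that depends on them.

Section 2 sets up the model and the estimator. Section 3 proves the matching bounds, Section 4 treats unknown noise, and Section 5 gives examples. Section 6 concludes. Table 1 collects the notation.

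Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $\phi_u$, $\ell_u$ | The $N(0,u^2)$ density and the Laplace density $e^{-\lvert x\rvert/u}/(2u)$ |
| $Z$ | A standard normal variable or vector |
| $\mathrm{KL}(p,q)$ | $\int p\log(p/q)$ |
| $H^2(p,q)$, $\chi^2(p,q)$ | $\int(\sqrt p-\sqrt q)^2$ and $\int(p-q)^2/q$ |
| $\mathrm{FI}(p)$ | The Fisher information $\int (p')^2/p$ |
| $c$, $C$ | Positive constants depending only on $M$, $A$, $\kappa$, defined below |

## 2 Methodology

### 2.1 Tensor Basics

The Tucker rank of $\mathcal B\in\mathbb R^{n_1\times\cdots\times n_M}$ is the vector of ranks of its unfoldings $B_{(k)}$. We consider rank vectors $\mathbf r$ with $1\le r_k\le\min\{n_k,\prod_{k'\ne k}r_{k'}\}$, and put
$$d(\mathbf r)=\prod_k r_k+\sum_k n_kr_k .$$

Fix $R>0$ and rank vectors $\mathbf r_1\le\mathbf r_2\le\cdots$ such that $d_l:=d(\mathbf r_l)$ satisfies $d_{l+1}\le Ad_l$. Let $T_l$ be the set of tensors of rank at most $\mathbf r_l$, and let $T_0=\{0\}$. Define
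$$u_l=2^{-l}R,\qquad D_l=d_1+\cdots+d_l,\qquad D_0=0,$$
$$\Theta=\{\mathcal B:\operatorname{dist}(\mathcal B,T_l)\le u_l\text{ for all }l\ge0\},$$
where distances are in the Frobenius norm.

If $\mathbf r_l\equiv\mathbf r$, then $\Theta$ is the *exact-rank class* of tensors of rank at most $\mathbf r$ and norm at most $R$, and we write $d=d(\mathbf r)$. Growing ranks give approximately low-rank classes. The cases $M=1$ and $M=2$ are ordinary and matrix regression.

Let $\mathcal N_l$ be a maximal subset of $\Theta$ whose pairwise distances exceed $u_l$. Every point of $\Theta$ is within $u_l$ of $\mathcal N_l$. The next lemma contains all the geometry we need.

**Lemma 2.1.** *(i) For $0\le l_0<l$, a ball of radius $u_{l_0}$ contains at most $\exp\{C_1(D_l-D_{l_0})\}$ points of $\mathcal N_l$, where $C_1=C_1(M,A)$.*

*(ii) For each $j\ge0$ there is a probability measure $\pi$ on $\Theta\cap\{\|\mathcal B\|_F\le u_j\}$ under which every ball of radius $u_{j+m}$, $m\ge4$, has mass at most $\exp\{-c(D_{j+m}-D_j)\}$.*

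*Proof.* (i) The unit-norm tensors of rank at most $\mathbf r$ can be covered by $(3(M+1)/\eta)^{d(\mathbf r)}$ balls of radius $\eta\le1$ [16]. Differences of elements of $T_{i+2}$ have rank at most $2\mathbf r_{i+2}$. So the part of $T_{i+2}$ in a ball of radius $2u_i$ is covered by $e^{Cd_{i+2}}$ balls of radius $u_{i+2}$. Hence the part of $\Theta$ in a ball of radius $u_i$ is covered by $e^{Cd_{i+2}}$ balls of radius $u_{i+1}$. Iterate this for $i=l_0,\dots,l$. Each final ball contains at most one point of $\mathcal N_l$.

(ii) We first show that each $\mathcal B\in T_l$ lies in a linear subspace of $T_l$ of dimension at least $d_l/(M+1)$. Write $\mathbf r=\mathbf r_l$, and choose $r_k$-dimensional spaces $U_k$ containing the column spaces of $B_{(k)}$. Extend the row space of $B_{(k)}$ to an $r_k$-dimensional space $W_k\subset\bigotimes_{k'\ne k}U_{k'}$. The $M+1$ spaces $\bigotimes_kU_k$ and $\mathbb R^{n_k}\otimes W_k$ contain $\mathcal B$ and lie in $T_l$. Their dimensions sum to $d_l$.

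Now start at $0$ and take one random step for each $l=j+1,j+5,j+9,\dots$. At level $l$, take such a subspace through the current point and a maximal $\frac12$-separated subset of its unit ball. By volume, this subset has at least $2^{d_l/(M+1)}$ elements. Add $u_l$ times a uniformly chosen element. Let $\pi$ be the law of the limit. The steps at levels above $i$ have total length at most $u_i$, so $\pi$ has the stated support.

Suppose the limit is within $u_{j+m}$ of a given tensor. Then the point chosen at a level $l\le j+m-3$ is within $u_l/8+u_l/15<u_l/4$ of that tensor. At most one choice at that level has this property. Multiplying the conditional probabilities and using $d_{l+1}\le Ad_l$ proves the bound. ☐

### 2.2 The Model and the Information of the Noise

We observe i.i.d. pairs $(\mathcal X_i,y_i)$ with
$$y_i=\langle\mathcal B^*,\mathcal X_i\rangle+\epsilon_i,\qquad i=1,\dots,N,\qquad\mathcal B^*\in\Theta ,$$
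where $\epsilon_i$ has density $g$ and is independent of $\mathcal X_i$. Put
$$f_u=g*\phi_u,\qquad \mathcal I(u)=\mathbb E\log\frac{g(\epsilon)}{f_u(\epsilon+uZ)},\qquad J(u)=u^2\,\mathrm{FI}(f_u).$$
Thus $\mathcal I(u)$ is the mutual information between $Z$ and $\epsilon+uZ$. It equals $h(\epsilon+uZ)-h(\epsilon)$ when these entropies are finite. We assume $\mathcal I(R)<\infty$. For $x>0$ define
$$j(x)=\text{the least minimizer of }\ x\,\mathcal I(u_l)+D_l\ \text{ over }l\ge0,\qquad s(x)=u_{j(x)}.\tag{2.1}$$

For $0<t<S$ and $a\sim N(0,S^2-t^2)$, we have
$$\mathcal I(S)-\mathcal I(t)=\mathbb E\,\mathrm{KL}(f_t(\cdot-a),f_S)=\int_t^S J(u)\frac{du}u .\tag{2.2}$$
The first equality is the chain rule. The second is de Bruijn's identity, which needs no moments here. Indeed, with $Y=\epsilon+uZ$,
$$u\frac{d}{du}\log f_u(\epsilon+uZ)=\mathbb E(Z^2-1\mid Y)-Z\,\mathbb E(Z\mid Y).$$
The right side is bounded in $L^1$ and has mean $-\mathbb E[\mathbb E(Z\mid Y)^2]=-J(u)$. In particular, $J\le1$. Since $\mathbb E f_t(\cdot-a)=f_S$, every density $p$ satisfies
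$$\mathbb E\,\mathrm{KL}(f_t,p(\cdot+a))=\mathcal I(S)-\mathcal I(t)+\mathrm{KL}(f_S,p).\tag{2.3}$$

For $t\le S$ and $b\in\mathbb R$ we also have
$$f_t\le\frac Stf_S,\qquad f_t(x+b)+f_t(x-b)\ge2e^{-b^2/(2t^2)}f_t(x),\qquad f_t\le\frac{2S}t\,f_t*\ell_S.\tag{2.4}$$
The first two bounds hold for the Gaussian kernel itself. The third follows by integrating the second. Any convolution $p=f*\ell_S$ of a density $f$ satisfies
$$p(x+b)\le e^{|b|/S}p(x).\tag{2.5}$$

We use the following standard facts without comment. We have $H^2\le\mathrm{KL}\le\chi^2$ for densities, and $\chi^2(p,q)\le(1+\sqrt b)^2H^2(p,q)$ whenever $0\le p\le bq$. The divergence $H^2$ is convex, and $H^2(p,p(\cdot+b))\le b^2\mathrm{FI}(p)/4$. Convolution with a density does not increase $\mathrm{FI}$.

### 2.3 Regression by Compressing the Residuals

For each level $1\le l\le e^{d_1}$, let $\mathsf p_l$ be a probability density on $\mathbb R^N$, to be chosen later. Draw an independent standard normal vector $Z^0\in\mathbb R^N$, and put $\mu=8(C_1+1)$. The estimator $\hat{\mathcal B}$ solves
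$$\min_{1\le l\le e^{d_1}}\ \min_{\mathcal B\in\mathcal N_l}\ \Big\{-\log\mathsf p_l\Big(\big(y_i-\langle\mathcal B,\mathcal X_i\rangle+u_lZ_i^0\big)_{i\le N}\Big)+\mu D_l\Big\}.\tag{2.6}$$
This criterion combines minimum description length [4] with minimum residual entropy [21]. The perturbation $u_lZ^0$ prevents a coarse candidate from profiting by an accidental closeness to $\mathcal B^*$.

## 3 Risk Bounds

This section shows that $s(N)$ governs the minimax error. We impose two conditions, in which $c_0=c_0(M,A,\kappa)\le1/2$ is a small constant.

**Condition 3.1.** $\mathrm{vec}(\mathcal X_i)\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[\kappa,1]$.

**Condition 3.2.** $2N(1+\mathcal I(R))\le e^{c_0d_1}$.

Condition 3.2 is mild. After convolution with $\phi_\sigma$, every law, including a discrete or singular one, has $\mathcal I(R)\le\frac12\log(1+R^2/\sigma^2)$. If $N$ is polynomial in $d_1$, the ratio $\sigma/R$ may therefore be doubly exponentially small. The condition also forces $d_1\ge(\log2)/c_0$, so $d_1$ is large in the proofs.

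Write $\|\mathcal B\|_\Sigma^2=\mathbb E\langle\mathcal B,\mathcal X_1\rangle^2$, and let $a_0$ be the least nonnegative integer with $2^{a_0}\ge\kappa^{-1/2}$.

The lower bound uses a truncated second moment, a method applied to Gaussian models in [1, 17]. Here the untruncated moment can be infinite because of spikes in $g$. The next lemma damps the spikes at a cost proportional to the information between two scales.

**Lemma 3.3.** *Let $0<\tau\le1/2$, $\Delta=\mathcal I(1)-\mathcal I(\tau)$ and $q=f_1*\ell_1$. There is a function $w:\mathbb R\to[1,1/\tau]$ with $\mathbb E\log w(\epsilon)\le C\Delta$ such that $\tilde g=g/w$ satisfies*
$$\mathbb E\int\frac{\tilde g(y-U)\,\tilde g(y-U')}{q(y)}\,dy\le1+C\Delta$$
*for every centered Gaussian pair $(U,U')$ whose variances are at most $2$ and whose covariance matrix has eigenvalues at least $\tau^2$.*

*Proof.* By (2.2), $\mathrm{FI}(q)\le\mathrm{FI}(f_1)\le3\Delta$. Since $f_1\le2q$,
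$$\mathrm{KL}(f_1,q)\le CH^2(f_1,q)\le C\,\mathrm{FI}(f_1)\le C\Delta .$$
By (2.3), there is therefore a number $a\in[-1,1]$ such that $p=q(\cdot+a)$ satisfies $\mathrm{KL}(f_\tau,p)\le C\Delta$. Put
$$r=f_\tau/p,\qquad w=\max\{1,e^{-3}r\}.$$
By (2.4) and (2.5), $r\le2e/\tau$, so $w\le1/\tau$.

For each $x$ and $z\in[0,1]$, the same inequalities show that $r\ge r(x)/e$ at one of the points $x\pm\tau z$. Hence $\Pr\{r(x+\tau Z)\ge r(x)/e\}\ge1/3$. On this event, $w(x)>1$ implies $\log r(x+\tau Z)-1\ge1+\log w(x)$. Since $r(\log r-1)_+\le r\log r-r+1$, we obtain
$$\mathbb E\big[(1+\log w(\epsilon))1_{\{w(\epsilon)>1\}}\big]\le3\int f_\tau(\log r-1)_+\le3\,\mathrm{KL}(f_\tau,p)\le C\Delta.\tag{3.1}$$
This proves the bound on $\mathbb E\log w(\epsilon)$.

Let $\tilde f=\tilde g*\phi_\tau$. By (3.1), $H^2(\tilde f,f_\tau)\le\|\tilde f-f_\tau\|_1\le C\Delta$, and so $H^2(\tilde f,p)\le C\Delta$.

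Partition the line into intervals $Q$ of length $\tau$. On each of them $f_\tau\ge c\tau^{-1}\int_Qg$, so $\int_Qg/f_\tau\le C\tau$. Using $\tilde g\le e^3pg/f_\tau$ and (2.5), we get
$$\tilde f(x)\le Cp(x)\sum_Q\tau\sup_{v\in Q}\phi_\tau(x-v)e^{|x-v|}\le Cp(x).$$
Consequently $\chi^2(\tilde f,p)\le C\Delta$. Also $\chi^2(p(\cdot+b),p)\le b^2e^{|b|}\mathrm{FI}(q)$ for every $b$. A further use of (2.5) gives
$$\chi^2(\tilde f(\cdot-b),q)\le2e^{|b-a|}\big\{\chi^2(\tilde f,p)+\chi^2(p(\cdot+b-a),p)\big\}\le Ce^{3|b|}\Delta.\tag{3.2}$$

Finally, write $(U,U')=(U_0,U_0')+\tau(Z_1,Z_2)$, where $Z_1,Z_2$ are independent standard normal variables, independent of $(U_0,U_0')$. Averaging over $Z_1,Z_2$ replaces the two factors by $\alpha=\tilde f(\cdot-U_0)$ and $\alpha'=\tilde f(\cdot-U_0')$. Both have integral at most one, so
$$\int\frac{\alpha\alpha'}q\le1+\int\frac{(\alpha-q)(\alpha'-q)}q\le1+\tfrac12\chi^2(\alpha,q)+\tfrac12\chi^2(\alpha',q).$$
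Taking expectations and applying (3.2) finishes the proof. ☐

**Theorem 3.4.** *Suppose Conditions 3.1 and 3.2 hold and $\lambda$ is a sufficiently large constant. For every estimator $\tilde{\mathcal B}$, even one that knows $g$ and $\Sigma$,*
$$\sup_{\mathcal B^*\in\Theta}\Pr\{\|\tilde{\mathcal B}-\mathcal B^*\|_F\ge c\,s(\lambda N)\}\ge1-e^{-c_0d_1}.$$

*Proof.* Let $j=j(\lambda N)$, and rescale the responses, noise and parameters so that $u_j=1$. Put $E_m=D_{j+m}-D_j\ge md_1$. The minimality in (2.1) gives
$$N\{\mathcal I(1)-\mathcal I(2^{-m})\}\le E_m/\lambda,\qquad m\ge1.\tag{3.3}$$
Draw $\mathcal B^*$ from the measure $\pi$ of Lemma 2.1(ii), and put $m_1=a_0+6$. Since $E_{m+1}\le(1+A)E_m$, there is a constant $c_1>0$ such that, for all $\mathcal B'$,
$$\pi\{\mathcal B:\|\mathcal B-\mathcal B'\|_\Sigma\le2^{2-m}\}\le e^{-c_1E_m},\qquad m\ge m_1.\tag{3.4}$$

*Reference measure.* Reveal additional independent standard normal variables $\xi_i$, and replace $y_i$ by $\bar y_i=y_i+\xi_i$. This loses no information. Let $U_i(\mathcal B)=\langle\mathcal B,\mathcal X_i\rangle+\xi_i$, whose variance lies in $[1,2]$. For $\mathcal B,\mathcal B'$ of norm at most one and real $b,b'$,
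$$\max\{|b|,|b'|\}\,\|\mathcal B-\mathcal B'\|_\Sigma\le\|b\mathcal B+b'\mathcal B'\|_\Sigma+|b+b'|.$$
So the covariance matrix of $(U_i(\mathcal B),U_i(\mathcal B'))$ has eigenvalues at least $\|\mathcal B-\mathcal B'\|_\Sigma^2/4$.

Let $\mathbb Q$ be the law under which the $\bar y_i$ are i.i.d. with density $q=f_1*\ell_1$, independently of all $(\mathcal X_i,\xi_i)$. The likelihood ratio with respect to $\mathbb Q$ is
$$L_{\mathcal B}=\prod_{i}\frac{g(\bar y_i-U_i(\mathcal B))}{q(\bar y_i)}.$$

*Truncation.* Let $w_m$ be the function of Lemma 3.3 for $\tau=2^{-m}$, and put $m_2=\lceil e^{c_1d_1/16}\rceil\ge m_1$. Let $G_{\mathcal B}$ be the event that $\log L_{\mathcal B}\le m_2$ and
$$\sum_i\log w_m(\bar y_i-U_i(\mathcal B))\le c_1E_m/4\qquad\text{for all }m_1\le m\le m_2.\tag{3.5}$$

When $\mathcal B$ is the true parameter, the arguments of $w_m$ are the errors $\epsilon_i$. We have $0\le\log w_m\le m$, and $e^x\le1+2x$ on $[0,1]$. By Markov's inequality and (3.3), the $m$th inequality in (3.5) fails with probability at most
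$$\exp\{(C/\lambda-c_1/4)E_m/m\}\le e^{-c_1d_1/8}.$$
Next, $q(\epsilon+vZ)\ge e^{-|Z|}f_1(\epsilon+Z)/2$ for $1\le v\le\sqrt2$. Thus $\mathbb E\log L_{\mathcal B}\le N(\mathcal I(1)+2)$. Also $\mathbb E(\log L_{\mathcal B})_-\le\mathbb E L_{\mathcal B}^{-1}\le1$. Condition 3.2 now gives $\Pr\{\log L_{\mathcal B}>m_2\}\le2e^{c_0d_1}/m_2$. If $c_0\le c_1/64$, then $G_{\mathcal B}$ fails with probability at most $Ce^{-c_1d_1/32}$.

*Second moment.* Put $\tilde L_{\mathcal B}=L_{\mathcal B}1_{G_{\mathcal B}}$. If $2^{1-m}<\|\mathcal B-\mathcal B'\|_\Sigma\le2^{2-m}$ with $m_1\le m\le m_2$, then (3.5), Lemma 3.3 and (3.3) give
$$\mathbb E_{\mathbb Q}\tilde L_{\mathcal B}\tilde L_{\mathcal B'}\le\exp\{c_1E_m/2+CE_m/\lambda\}\le e^{3c_1E_m/4}.$$
For closer pairs this expectation is at most $e^{m_2}$.

Let $\eta=2^{1-m_1}$. Two tensors within $\eta$ of $\tilde{\mathcal B}$ are within $2\eta$ of each other. By the Cauchy–Schwarz inequality and (3.4),
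$$\begin{aligned}
\Big(\mathbb E_{\mathbb Q}\int1_{\{\|\tilde{\mathcal B}-\mathcal B\|_F\le\eta\}}\tilde L_{\mathcal B}\,d\pi\Big)^2
&\le\iint_{\|\mathcal B-\mathcal B'\|_\Sigma\le2\eta}\mathbb E_{\mathbb Q}\tilde L_{\mathcal B}\tilde L_{\mathcal B'}\,d\pi\,d\pi\\
&\le\sum_{m\ge m_1}e^{-c_1md_1/4}+e^{m_2(1-c_1d_1)}\le e^{-c_1d_1/4}.
\end{aligned}$$
The expression being squared is the probability that $G_{\mathcal B^*}$ holds and $\|\tilde{\mathcal B}-\mathcal B^*\|_F\le\eta$. So the error is at most $\eta$ with probability at most $Ce^{-c_1d_1/32}\le e^{-c_0d_1}$. ☐

For the upper bound, we show that no code can compress the residuals of a distant candidate as well as those of a close one. The code and the dependence between the two residual vectors are both arbitrary.

We use Borell's reverse hypercontractive inequality [5, 6] in the following form. If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, $0\le\rho\le1/2$, and $F,G\ge0$, then
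$$\big(\mathbb E\sqrt{F(Z')}\big)^2\big(\mathbb E\sqrt{G(Z)}\big)^2\le\mathbb E\,F(Z')G(Z).\tag{3.6}$$

**Lemma 3.5.** *Let $0<\sigma\le S$ and $f=f_\sigma$. There are a number $V\ge0$ and a function $w:\mathbb R\to[1,S/\sigma]$ such that*
$$V+\int f\log w\ge c\{\mathcal I(S)-\mathcal I(\sigma)\}\tag{3.7}$$
*and the following holds. Let $\mathsf p$ be any density on $\mathbb R^N$ and $S'\in[2S,4S]$. Let $Z,Z'$ be standard normal vectors with any joint law, jointly independent of $\epsilon=(\epsilon_i)_{i\le N}$. With $v=\epsilon+\sigma Z$,*
$$\mathbb E\bigg[\Big(\frac{\mathsf p(\epsilon+S'Z')}{\prod_if(v_i)}\Big)^{1/8}\Big(e^{NV}\prod_iw(v_i)\Big)^{1/16}\bigg]\le1.\tag{3.8}$$

*Proof.* For a large absolute constant $K\ge2$, put
$$p=f*\ell_S,\qquad w=\max\Big\{1,\frac f{Kp}\Big\},\qquad V=1-\|\sqrt f*\phi_S\|_2^2.$$
The bound $w\le S/\sigma$ follows from (2.4).

We have $1-\cos(a\omega)\le C(1+a^2/S^2)(1-e^{-S^2\omega^2})$. Plancherel's theorem applied to $\sqrt f$ therefore gives $H^2(f,f(\cdot+a))\le C(1+a^2/S^2)V$. By convexity, $H^2(f,p)\le CV$. So $p_a=p(\cdot+a)$ satisfies
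$$H^2(f,p_a)\le C(1+a^2/S^2)V .$$

Consider the integrand $f\log(f/p_a)-f+p_a$. Where $f\le4p_a$, it is at most $9(\sqrt f-\sqrt{p_a})^2$. Elsewhere it is at most $f(\log w+\log K+|a|/S)$, and there $f\le4(\sqrt f-\sqrt{p_a})^2$. Hence
$$\mathrm{KL}(f,p_a)\le C(1+|a|/S)^3V+\int f\log w.$$
Averaging over $a\sim N(0,S^2-\sigma^2)$ and using (2.3) proves (3.7).

Now let $b=(S'^2-\sigma^2)^{1/2}\in[S,4S]$. Write $\sqrt{fw}=\psi_1+\psi_2$, where
$$\psi_1=\sqrt f\,1_{\{w=1\}},\qquad\psi_2=\frac{f}{\sqrt{Kp}}1_{\{w>1\}}.$$
We have $\phi_{\sqrt2b}(z)e^{|z|/(2S)}\le C\ell_S(z)$. It follows that $\psi_k*\phi_{\sqrt2b}\le C\sqrt p$, by Jensen's inequality for $k=1$ and by (2.5) for $k=2$. This $C$ does not depend on $K$. For large $K$, therefore,
$$\begin{aligned}
\|\sqrt{fw}*\phi_b\|_2^2&\le\|\psi_1\|_2^2+\int\psi_2\cdot\big((2\psi_1+\psi_2)*\phi_{\sqrt2b}\big)\\
&\le\int_{w=1}f+\frac C{\sqrt K}\int_{w>1}f\le1 .
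\end{aligned}$$
Two applications of the Cauchy–Schwarz inequality give
$$\|(f^{1/2}w^{1/4})*\phi_b\|_2^2\le\|\sqrt f*\phi_b\|_2\,\|\sqrt{fw}*\phi_b\|_2\le e^{-V/2}.\tag{3.9}$$

Put $F=\mathsf p(\epsilon+S'Z')^{1/2}$ and $G=e^{NV/4}\prod_if(v_i)^{-1/2}w(v_i)^{1/4}$. Let $\mathbb E_*$ refer to the particular coupling $S'Z'=\sigma Z+bZ''$, with $Z''$ independent and standard normal. Since $\|\sqrt{\mathsf p}\|_2=1$, (3.9) yields
$$\mathbb E_*FG=e^{NV/4}\int\sqrt{\mathsf p(x)}\prod_i\big((f^{1/2}w^{1/4})*\phi_b\big)(x_i)\,dx\le1 .$$
This coupling has correlation $\sigma/S'\le1/2$. For any other coupling, the Cauchy–Schwarz inequality and (3.6) give
$$\mathbb E\big[(FG)^{1/4}\mid\epsilon\big]\le\big(\mathbb E[\sqrt F\mid\epsilon]\,\mathbb E[\sqrt G\mid\epsilon]\big)^{1/2}\le\big(\mathbb E_*[FG\mid\epsilon]\big)^{1/4}.$$
Averaging over $\epsilon$ and applying Jensen's inequality proves (3.8). ☐

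**Theorem 3.6.** *Suppose Conditions 3.1 and 3.2 hold and $\lambda$ is a sufficiently large constant. Let $j=j(N/\lambda)$. Assume that, for every $\sigma\in[u_{j+1},u_j]$ and i.i.d. $v_1,\dots,v_N$ with density $f_\sigma$,*
$$\Pr\Big\{\prod_if_\sigma(v_i)>e^{d_1}\mathsf p_{j+1}(v)\Big\}\le\delta.\tag{3.10}$$
*Then, for every $\mathcal B^*\in\Theta$, the estimator (2.6) satisfies $\|\hat{\mathcal B}-\mathcal B^*\|_F\le4\kappa^{-1/2}s(N/\lambda)$ with probability at least $1-\delta-2e^{-d_1}$.*

*Proof.* Comparing $j$ with $0$ in (2.1) gives $j\le N\mathcal I(R)$, so $j+1\le e^{d_1}$.

For a candidate $(l,\mathcal B)$, the argument of $\mathsf p_l$ in (2.6) has the form $\epsilon+S'Z'$. Here $Z'$ is standard normal and independent of $\epsilon$, and
$$S'=\big(u_l^2+\|\mathcal B-\mathcal B^*\|_\Sigma^2\big)^{1/2}<4R .$$
It suffices to show that the minimizer has $S'<4u_j$.

Fix $\mathcal B_0\in\mathcal N_{j+1}$ within $u_{j+1}$ of $\mathcal B^*$, and use $(j+1,\mathcal B_0)$ as the reference candidate. Its residual vector is $v=\epsilon+\sigma Z$, with a nonrandom $\sigma\in[u_{j+1},u_j]$.

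For $1\le m\le j$, take $V_m,w_m$ from Lemma 3.5 with $S=u_{j-m}$. Put
$$\Gamma_m=N\Big(V_m+\int f_\sigma\log w_m\Big),\qquad E_m=D_j-D_{j-m}\ge md_1 .$$
By (3.7) and the minimality in (2.1), $\Gamma_m\ge c\lambda E_m$. We have $0\le\log w_m\le2m$, and $e^{-x}\le1-x/2$ on $[0,1]$. Markov's inequality gives
$$\Pr\Big\{NV_m+\sum_i\log w_m(v_i)<\Gamma_m/4\Big\}\le e^{-\Gamma_m/(8m)}\le e^{-2d_1}.$$
Let $G$ be the event that none of these $j$ events occurs and that the event in (3.10) does not occur. Then $\Pr(G)\ge1-\delta-e^{-d_1}$.

A candidate $(l,\mathcal B)$ with $S'\ge4u_j$ has $S'\in[2u_{j-m},4u_{j-m}]$ for some $1\le m\le j$. If $G$ holds and this candidate does at least as well as the reference, then
$$\log\frac{\mathsf p_l(\epsilon+S'Z')}{\prod_if_\sigma(v_i)}\ge\mu(D_l-D_{j+1})-d_1 .$$
By (3.8), this happens together with $G$ with probability at most
$$\exp\{(C_1+1)(D_{j+1}-D_l)+d_1/8-\Gamma_m/64\}.$$

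Put $l_0=\max\{j-m-a_0-3,0\}$. The candidates belonging to this $m$ have $l>l_0$ and lie in one ball of radius $u_{l_0}$, centered at $\mathcal B^*$ if $l_0>0$ and at $0$ otherwise. By Lemma 2.1(i), their total probability at level $l$ is at most
$$\exp\{-(D_l-D_{l_0})+(C_1+1)(D_{j+1}-D_{l_0})+d_1/8-\Gamma_m/64\}.$$
Now $D_{j+1}-D_{l_0}\le(A+a_0+4)E_m$ and $\Gamma_m\ge c\lambda E_m$. For large $\lambda$, the last display is at most $e^{-(l-l_0)d_1-md_1}$. The sum over $l>l_0$ and $m\ge1$ is at most $e^{-d_1}$. ☐

The two bounds together give the main result.

**Theorem 3.7.** *There are constants $c_0,c,C,\lambda$, depending only on $M$, $A$ and $\kappa$, such that under Conditions 3.1 and 3.2,*
$$\inf_{\tilde{\mathcal B}}\sup_{\mathcal B^*\in\Theta}\Pr\{\|\tilde{\mathcal B}-\mathcal B^*\|_F\ge c\,s(\lambda N)\}\ge1-e^{-c_0d_1}\ge\tfrac12,$$
$$\inf_{\tilde{\mathcal B}}\sup_{\mathcal B^*\in\Theta}\Pr\{\|\tilde{\mathcal B}-\mathcal B^*\|_F>C\,s(N/\lambda)\}\le2e^{-d_1}.$$
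*The infima are over estimators that may use $g$.*

*Proof.* The first bound is Theorem 3.4. For the second, take
$$\mathsf p_l=\frac1N\sum_{k=1}^Nf_{t_k}^{\otimes N},\qquad t_k=e^{k/N}u_l.$$
For $\sigma\in[u_l,2u_l]$, some $t_k$ lies in $[\sigma,e^{1/N}\sigma]$. By (2.4) and Condition 3.2, $f_\sigma^{\otimes N}\le eN\mathsf p_l\le e^{d_1}\mathsf p_l$. So (3.10) holds with $\delta=0$. ☐

**Remark 3.8.** For the exact-rank class, $D_l=d\log_2(R/u_l)$, which gives the potential in the abstract. The function $s(\cdot)$ can jump when two distant local minima exchange order. This is why the constant $\lambda$ multiplies the sample size and cannot in general be moved outside $s$.

## 4 Unknown Noise

The density $g$ enters the estimator only through the codes $\mathsf p_l$, which may waste up to $d_1$ nats. This allowance is enough for a nonparametric class.

We say that $g$ has *at most $P$ peaks* if $g-b$ changes sign at most $2P$ times for every $b>0$. Unimodal densities have one peak. They include the normal, Student, Weibull and LogNormal densities.

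**Theorem 4.1.** *Given $P\le N$ and $W>0$, there are codes $\mathsf p_l$, not depending on $g$ or $\Sigma$, with the following property. Suppose Conditions 3.1 and 3.2 hold, $g$ has at most $P$ peaks, $\Pr\{|\epsilon|>W\}\le N^{-2}$, and $s=s(N/\lambda)$ satisfies*
$$P^2(N+d_1)\log^4\frac{4N(W+R)}s\le c\,d_1^3.\tag{4.1}$$
*Then, for every $\mathcal B^*\in\Theta$, the estimator (2.6) has error at most $Cs$ with probability at least $1-5/N-3e^{-d_1/2}$.*

*Proof.* We may assume $N>5$. Let $\theta=\min\{1,\sqrt{d_1/(C_2N)}\}$, with $C_2$ a large absolute constant. For small $c$, (4.1) forces $d_1\ge C_2$, so $\theta\ge N^{-1/2}$. At level $l$ put
$$u=u_l,\quad W'=W+NR,\quad\Lambda=\log\frac{2N(W+R)}u,\quad K=\Big\lceil\frac1\theta\log\frac{N^2W'}u\Big\rceil\le\frac{C\Lambda}\theta .$$

Divide $[-W',W']$ into $\lceil4PKN^2W'/u\rceil$ equal cells. Consider the nonzero functions that vanish outside this interval, are constant on cells, have at most $4PK+2$ jumps, and take values in
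$$\{0\}\cup\{e^{-k\theta}/u:1\le k\le K\}.\tag{4.2}$$
Let $\mathcal P_l$ be the set of their normalizations, and let $\mathsf p_l$ be the average of $p^{\otimes N}$ over $p\in\mathcal P_l$. Counting positions and heights gives $\log|\mathcal P_l|\le CP\Lambda^2/\theta$. At level $l=j(N/\lambda)+1$, this is at most $d_1/4$ by (4.1).

Fix this level and $\sigma\in[u,2u]$. Then $f_\sigma\le1/u$. Gaussian convolution does not increase the number of sign changes [13], so $f_\sigma$ has at most $P$ peaks. Round $f_\sigma$ down to the values (4.2). Apart from finitely many points, this gives a step function with at most $2PK$ jumps. Set it to zero outside $[-W',W']$ and on every cell with a jump in its interior. Let $\Omega$ be the set where it remains positive.

Under $f_\sigma$, the exterior of the interval has mass at most $2/N^2$. The part of the interval rounded to zero has mass at most $2/N^2$, and the deleted cells have mass at most $1/N^2$. Thus $\Omega^c$ has mass at most $5/N^2$. The normalized function $p\in\mathcal P_l$ therefore satisfies $|\log(p/f_\sigma)|\le C\theta$ almost everywhere on $\Omega$. Hence
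$$\int_\Omega\frac{f_\sigma^2}p=\int_\Omega\frac{(f_\sigma-p)^2}p+2\int_\Omega f_\sigma-1\le1+C\theta^2\le e^{d_1/(4N)}.$$
By Markov's inequality, $\prod_if_\sigma(v_i)\le e^{3d_1/4}\prod_ip(v_i)$ except with probability $5/N+e^{-d_1/2}$. So (3.10) holds with this value of $\delta$, and Theorem 3.6 applies. ☐

**Remark 4.2.** For $n\times n\times n$ tensors, $d_1\ge3n$. With bounded $P$, condition (4.1) then covers the whole high-dimensional range $N\le n^3$ up to the logarithmic factor. This does not conflict with the impossibility of adaptation over unimodal laws in [8], which concerns a single parameter.

## 5 Examples

We now evaluate the rate, assuming Conditions 3.1 and 3.2 throughout. The class is the exact-rank class unless stated otherwise. Comparing $j=j(x)$ with its two neighbors shows that $s=s(x)$ satisfies
$$x\int_{s/2}^sJ(u)\frac{du}u\le d_{j+1},\qquad\text{and}\qquad x\int_s^{2s}J(u)\frac{du}u\ge d_j\ \text{ if }s<R.\tag{5.1}$$

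### 5.1 Normal, LogNormal and Weibull Errors

For $N(0,\sigma^2)$ errors, $J(u)=u^2/(u^2+\sigma^2)$. When $N\ge Cd$, (5.1) recovers the known rate $\min\{R,\sigma\sqrt{d/N}\}$.

Now suppose $\epsilon\ge0$, and let $Y=\epsilon+uZ$. We have $\mathbb E[Z1_{\{Y<0\}}]=-\mathbb E\phi_1(\epsilon/u)$ and $\Pr\{Y<0\}\le2\mathbb E\phi_1(\epsilon/u)$. By the Cauchy–Schwarz inequality,
$$J(u)\ge\frac{(\mathbb E[Z1_{\{Y<0\}}])^2}{\Pr\{Y<0\}}\ge c\Pr\{\epsilon\le u\}.\tag{5.2}$$
So $s=s(N/\lambda)$ satisfies $\Pr\{\epsilon\le s/2\}\le Cd/N$. For nonnegative noise, including LogNormal noise, and $N>Cd$, the minimax error is thus at most a constant times the upper $(Cd/N)$-quantile of the noise. The right tail does not enter this bound.

Let $g$ be the Weibull density with scale one and shape $\beta<2$, and allow constants to depend on $\beta$. For $u\le1$, let $\vartheta$ equal $0$ below $u$, equal $1$ above $2u$, and be linear in between. Split $g=(1-\vartheta^2)g+\vartheta^2g$. Subadditivity of Fisher information gives
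$$J(u)\le\Pr\{\epsilon\le2u\}+u^2\mathrm{FI}(\vartheta^2g)\le9\Pr\{\epsilon\le2u\}+2u^2\int_u^\infty\frac{(g')^2}g\le Cu^\beta .$$
With (5.2), this shows $J(u)\asymp\min\{1,u^\beta\}$. For $N\ge Cd$, the minimax error is therefore of order
$$\min\{R,(d/N)^{1/\beta}\}.$$
The exponent is $5$ for the shape $\beta=0.2$ used in [20].

For an approximately low-rank example, let all $n_k=n$ with $M\ge2$, and let all entries of $\mathbf r_l$ equal $\min\{4^l,n\}$. Truncating the higher-order singular value decomposition shows that $\Theta$ contains the nuclear norm ball $\sum_k\|B_{(k)}\|_*\le R$. Under Weibull noise with $R\le1$, (5.1) gives the minimax rate over $\Theta$ as
$$\Big(\frac{nR^2}N\Big)^{1/(2+\beta)}+\Big(\frac{R^{2M}}N\Big)^{1/(2M+\beta)},$$
whenever this quantity lies between $R/\sqrt n$ and $R$.

### 5.2 Errors with Structure at Two Scales

Let $\epsilon$ be the sum of independent uniform variables on $\{0,\dots,W-1\}$ and on $[0,1/2]$, and take $R=W$. For $|a|\le1/2$, we have $H^2(g,g(\cdot+a))=4|a|$ for every $W$. When $W=1$, the minimax error is $O(d/N)$ by (5.2).

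For general $W$, we have $h(\epsilon)=\log(W/2)$ and $\operatorname{Var}(\epsilon+WZ)\le2W^2$, so $\mathcal I(R)\le3$. Comparing $j(x)$ with $0$ gives $j(x)d\le3x$. The minimax error is thus at least
$$cW\,2^{-3\lambda N/d}.$$
For large $W$, even constant accuracy requires $N\ge cd\log W$. Hence the Hellinger distance between small shifts of the noise does not determine the rate. The global minimization in (2.1) is what accounts for both scales.

## 6 Conclusions

For well-conditioned Gaussian covariates and independent noise satisfying Condition 3.2, the minimax error of low-rank tensor regression is the scale that minimizes the total information of the noise plus the entropy of the class. This holds up to constants in the error and the sample size that are uniform in the noise law. Compressing the residuals attains the rate, and in the range (4.1) it does so for unknown densities with few peaks. It remains open to extend the characterization to non-Gaussian covariates and to noise that depends on them.
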